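# Accuracy of landmark multidimensional scaling under one or two landmark replacements per data point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landmark multidimensional scaling (LMDS) embeds a data set into $\mathbb R^k$ using only the distances to a few data points, called landmarks. For time series, Thongprayoon and Masuda proposed keeping at most $m$ landmarks and replacing at most one of them whenever a data point arrives. We ask whether any rule that changes the landmarks this slowly can keep the embedding error comparable to that of classical multidimensional scaling of all the data. For Euclidean data and $k\ge3$, we show that no deterministic rule can. Within $n$ arrivals, every such rule loses a factor of $\Omega(n/(m+\log n))$ in the worst case, which is tight up to the logarithm for fixed $k$ and $m$. Either of two small relaxations removes the dependence on $n$. A randomized rule with $k+1$ landmarks and one replacement per arrival loses a factor of at most $k+1$ in expectation, which is optimal for this number of landmarks even offline. A deterministic polynomial-time rule with $k+1$ landmarks and two replacements per arrival loses a factor of at most $k^{O(\log k)}$.

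## 1 Introduction

High-dimensional data are often inspected by mapping them into a space of small dimension $k$. Classical multidimensional scaling (MDS) does so by diagonalizing a matrix built from all pairwise distances, which is expensive for large data. Landmark MDS (LMDS) applies MDS only to a small set of landmarks and places the other points using their distances to the landmarks [1]. Its accuracy depends on which landmarks one chooses [2].

For static data, a good choice is known. Sampling $k$ rows of a matrix with probability proportional to the squared volume that they span approximates the best rank-$k$ error within a factor of $k+1$, and this factor is optimal [3]. Belabbas and Wolfe gave the corresponding bound for landmarks in the Nyström method [4]. These methods require the entire data set in advance.

When data arrive sequentially, the known guarantees are mainly of two kinds. First, online row selection and coreset algorithms retain actual data points, but their bounds on the number of retained points grow with the length and condition number of the stream [5, 6]. Second, consistent low-rank approximation maintains a nearly optimal subspace with small total movement, but the subspace need not be spanned by $k$ data points [7]. Neither provides a landmark set of fixed size.

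Thongprayoon and Masuda introduced a scheme that keeps at most $m$ landmarks and exchanges at most one of them per arrival [8]. Their landmarks form a dominating set of a geometric graph, and they showed numerically that the resulting embedding is accurate on three data sets. If the goal is to cover the data by small balls, one deterministic exchange per arrival suffices for a constant-factor approximation [9]. To our knowledge, it has not been asked whether one exchange per arrival suffices for the accuracy of the embedding itself.

In the present study, we show that the answer depends on whether the rule may use randomness. With one replacement per arrival and $k\ge3$, the best deterministic rule loses a factor that is nearly linear in the number of data points (Theorems 4.11 and 5.2). The lower bound allows unlimited memory and computation, and it applies to the algorithm of [8]. In contrast, a randomized rule attains the offline factor $k+1$ (Theorem 4.4). A second replacement per arrival lets a deterministic rule attain a factor depending only on $k$ (Theorem 4.10). These last two factors are independent of the length, dimension, and condition number of the data.

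## 2 Landmark multidimensional scaling

In this section, we define the error of an embedding and the class of rules that we study.

### 2.1 Goodness of embedding

Let $x_1,x_2,\ldots$ be points of a Euclidean space, and let $V_n=\{x_1,\ldots,x_n\}$. Points with different indices count as different elements. The distances in all three data sets of [8] are Euclidean. We write $A+y$ for $A\cup\{y\}$, $A-y$ for $A\setminus\{y\}$, and $\operatorname{aff}A$ for the affine hull of $A$.

The scatter matrix of a set $L$ with mean $\mu_L$ is $\sum_{x\in L}(x-\mu_L)(x-\mu_L)^\top$. Let $U_L$ be the span of its $k$ leading eigenvectors, omitting those with eigenvalue zero. Ties are resolved by any convention that depends only on $L$. The LMDS map $\psi$ with landmark set $L$ returns the coordinates of the orthogonal projection of $x-\mu_L$ onto $U_L$ [1]. If $|L|\le k+1$, then $U_L$ is the direction space of $\operatorname{aff}L$.

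Because $\psi$ never increases a distance, we measure its error by
$$
\mathcal E_n(L)=\frac1n\sum_{r<s\le n}\left[|x_r-x_s|^2-|\psi(x_r)-\psi(x_s)|^2\right]=\min_c\sum_{r=1}^n\operatorname{dist}^2(x_r,c+U_L). \tag{1}
$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the scatter matrix of $V_n$. Classical MDS has error
$$
\mathcal E_n^*=\mathcal E_n(V_n)=\sum_{j>k}\lambda_j .
$$
This is the smallest sum of squared distances from $V_n$ to a $k$-dimensional affine subspace, so it is nondecreasing in $n$. The normalized stress $\sigma$ used in [8] satisfies $\sigma^2\le\mathcal E_n(L)/\sum_j\lambda_j$, because $(a-b)^2\le a^2-b^2$ for $0\le b\le a$.

### 2.2 Replacement rules

A *rule with $m$ landmarks and $R$ replacements* starts from $L_0=\emptyset$. After seeing $x_n$, it selects $L_n\subseteq V_n$ such that
$$
|L_n|\le m,\qquad |L_n\setminus L_{n-1}|\le R,\qquad |L_{n-1}\setminus L_n|\le R .
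$$
A rule may store all the data and may promote any earlier point to a landmark. The algorithm of [8] is a deterministic rule with $R=1$.

## 3 Online landmark replacement algorithms

We introduce the necessary quantities in section 3.1 and state three algorithms in section 3.2. For Algorithms 1 and 2 and their analysis, we assume that the data points are affinely independent. Section 7.1 removes this assumption.

### 3.1 Volumes and weights

For a nonempty set $A$, let $v(A)$ be the Gram determinant of the differences between one point of $A$ and the others. Thus, $v(A)=1$ if $|A|=1$, and
$$
v(A+y)=v(A)\operatorname{dist}^2(y,\operatorname{aff}A). \tag{2}
$$
In accordance with Eq. (2), we read $v(A+y)$ as $0$ if $y\in A$. A *volume sample of size $j$* is a random $j$-element subset of $V_n$ drawn with probability proportional to $v$. We define
$$
Z_n(A)=\sum_{A\subseteq S\subseteq V_n,\ |S|=k+1}v(S),\qquad Z_n=Z_n(\emptyset),\qquad Z_n^+=\sum_{S\subseteq V_n,\ |S|=k+2}v(S).
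$$

The *weight* $w_y$ of $y\in V_n$ at time $n$ is the larger of the probabilities that $y$ belongs to a volume sample of size $k+1$ and to one of size $k+2$. At time $k+1$, we set $w_y=1$. Note that $0<w_y\le1$ and $\sum_yw_y\le2k+3$.

### 3.2 Proposed algorithms

Each algorithm uses the first $k+1$ points as the initial landmarks, so its error is zero up to time $k+1$. We describe how it updates $L=L_n$ when $x=x_{n+1}$ arrives.

Algorithm 1 is an analogue of reservoir sampling [10]. Let $S$ be a volume sample of size $k+1$ from $V_n$. Let $T$ be a $k$-element subset of $V_n$ drawn with probability proportional to $v(T+x)$. Lemma 4.3 shows that $S$ and $T$ have a joint distribution under which $T\subset S$. We fix one.

**Algorithm 1** (randomized, one replacement)

1. With probability $Z_n/Z_{n+1}$, return $L$.
2. Otherwise, draw $T$ from its conditional distribution given $S=L$, and return $T+x$.

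Algorithm 2 spends one replacement on the new point and the other on repairing the landmark set.

**Algorithm 2** (deterministic, two replacements)

1. Using the weights at time $n$, compute $\Gamma=\max_{l\in L}w_l\,v(L-l+x)/v(L)$. If $\Gamma>1$, replace a maximizing $l$ by $x$.
2. Using the weights at time $n+1$, find $i\in L$ that maximizes $w_iZ_{n+1}(L-i)/v(L)$. If this value exceeds $1$, replace $i$ by a point $y\in V_{n+1}\setminus(L-i)$ that maximizes $v(L-i+y)/w_y$.
3. Return $L$.

Algorithm 3 serves to show that the lower bound in section 5 is nearly tight. It prefers to drop recent points. We set $B=4^{k+1}$.

**Algorithm 3** (deterministic, one replacement)

1. List $L+x$ from the newest to the oldest point as $y_0,\ldots,y_{k+1}$.
2. Find $\alpha\in\mathbb R^{k+2}$ that minimizes $|\sum_j\alpha_jy_j|$ subject to $\sum_j\alpha_j=0$ and $|\alpha|=1$.
3. Return $L+x-y_i$, where $i$ maximizes $|\alpha_i|/B^i$.

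## 4 Mathematical properties

In this section, we bound the error of the three algorithms.

### 4.1 One randomized replacement

The first lemma adapts the calculation in [3] to LMDS.

**Lemma 4.1.** *For $n\ge k+1$, a volume sample $S$ of size $k+1$ satisfies $\mathbb E[\mathcal E_n(S)]=(k+1)Z_n^+/Z_n$. Moreover, $Z_n^+/Z_n\le\mathcal E_n^*$.*

*Proof.* Translate $V_n$ to have mean zero. Let $D$ be its Gram matrix and $J$ be the all-ones matrix. Then, $t^2J+D$ is the Gram matrix of the vectors $(t,x_r)$. Its principal minor indexed by $A$ equals
$$
v(A)\left[t^2+\operatorname{dist}^2(0,\operatorname{aff}A)\right]. \tag{3}
$$
Because $DJ=0$, the nonzero eigenvalues of $t^2J+D$ are $nt^2$ and the nonzero $\lambda_i$. Let $\mathsf e_j$ be the $j$th elementary symmetric polynomial of the $\lambda_i$. The principal minors of size $j$ sum to $nt^2\mathsf e_{j-1}+\mathsf e_j$. Comparing coefficients, we obtain
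$$
Z_n=n\mathsf e_k,\qquad Z_n^+=n\mathsf e_{k+1},\qquad n\sum_{|S|=k+1}v(S)\operatorname{dist}^2(0,\operatorname{aff}S)=Z_n^+ .
$$
Equation (1) gives $\mathcal E_n(S)=\sum_r\operatorname{dist}^2(x_r,\operatorname{aff}S)-n\operatorname{dist}^2(0,\operatorname{aff}S)$. Using Eq. (2), we obtain
$$
\sum_Sv(S)\mathcal E_n(S)=(k+2)Z_n^+-Z_n^+ .
$$
Finally, $\mathsf e_{k+1}\le\mathsf e_k\sum_{j>k}\lambda_j$, because every monomial of $\mathsf e_{k+1}$ contains some $\lambda_j$ with $j>k$. ∎

Determinantal distributions of fixed size are strongly Rayleigh [11, 12], and strongly Rayleigh distributions are conditionally negatively associated [11]. We need the following special case. An event is called increasing if it is preserved by adding elements to the random set.

**Theorem 4.2** (Borcea, Brändén, and Liggett [11]; see also [12]). *Let $Y$ be a random set of fixed size, drawn with probability proportional to the corresponding principal minor of a positive definite matrix. Let $\Pr(A'\subseteq Y)>0$ and $y\notin A'$. Conditionally on $A'\subseteq Y$, the event $y\in Y$ is nonpositively correlated with every increasing event determined by $Y-y$.*

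Letting $t\to\infty$ in Eq. (3) shows that the same conclusion holds for volume samples.

**Lemma 4.3.** *Let $n\ge k+1$.*

*(a) If $A'\subseteq A\subseteq V_n$, $|A|\le k$, and $y\in V_n\setminus A$, then $Z_n(A+y)Z_n(A')\le Z_n(A)Z_n(A'+y)$. In particular, $Z_n(A+y)\le w_yZ_n(A)$.*

*(b) The weight of each point is nonincreasing in time.*

*(c) The joint distribution used in Algorithm 1 exists.*

*Proof.* For (a), apply Theorem 4.2 to the event $A\subseteq Y$. The second inequality follows by taking $A'=\emptyset$.

A volume sample $Y$ of $V_{n+1}$ of size at most $n$, conditioned on $x_{n+1}\notin Y$, is a volume sample of $V_n$. By Theorem 4.2, this conditioning does not decrease $\Pr(y\in Y)$. Together with $w_y=1$ at time $k+1$, this proves (b).

Now let $|Y|=k+1$. The set $Y-x_{n+1}$ is distributed as $T$ given $x_{n+1}\in Y$, and as $S$ otherwise. By Theorem 4.2, every increasing event is at most as likely for $T$ as for $S$. By Strassen's theorem [13], this is equivalent to the existence of a joint distribution with $T\subseteq S$. ∎

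Part (c) is an instance of the stochastic covering property of Pemantle and Peres [14].

**Theorem 4.4.** *For every fixed data sequence and every $n$, Algorithm 1 satisfies*
$$
\mathbb E[\mathcal E_n(L_n)]\le(k+1)\,\mathcal E_n^* .
$$
*If $n\ge k+1$, $v(V_{k+1})>0$, and $V_n$ has diameter $\Delta$, then the expected total number of replacements up to time $n$ is at most $(k+1)\ln n+\ln[\Delta^{2k}/v(V_{k+1})]$.*

*Proof.* We show that $L_n$ is a volume sample, which is trivial for $n=k+1$. Assume that it holds at time $n$. A $(k+1)$-element set $S\subseteq V_n$ is returned with probability
$$
\frac{Z_n}{Z_{n+1}}\cdot\frac{v(S)}{Z_n}=\frac{v(S)}{Z_{n+1}} .
$$
Because $\sum_Tv(T+x)=Z_{n+1}-Z_n$, a set $T+x$ is returned with probability $v(T+x)/Z_{n+1}$. This completes the induction, and Lemma 4.1 gives the error bound.

The expected number of replacements is $\sum_{r=k+1}^{n-1}(1-Z_r/Z_{r+1})\le\ln(Z_n/Z_{k+1})$. We conclude using $Z_{k+1}=v(V_{k+1})$ and $Z_n\le n^{k+1}\Delta^{2k}$. ∎

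**Remark 4.5.** No method using $k+1$ landmarks has a smaller worst-case factor, even if it knows all the data in advance (see section 7.2).

### 4.2 Two deterministic replacements

For a set $L\subseteq V_n$ of $k+1$ landmarks and $I\subseteq L$, we define
$$
w(I)=\prod_{i\in I}w_i,\qquad f(I)=\frac{w(I)Z_n(L\setminus I)}{v(L)},\qquad G_j=\max_{|I|\le j}f(I).
$$
Thus, $G_j$ measures how much one could gain by choosing up to $j$ landmarks afresh. Note that $1=G_0\le G_1\le\cdots\le G_{k+1}=G_{k+2}$. Lemma 4.7 bounds the error in terms of $G_1$, and Lemmas 4.8 and 4.9 track $G_j$ through the two steps of Algorithm 2.

We start with two exchange inequalities. Inequalities of this type are known from determinant maximization [15], and we prove the versions that we need.

**Lemma 4.6.** *Let $S$ and $T$ be nonempty sets of data points with $|S|=|T|+1$, and let $x\notin S\cup T$. Then,*
$$
v(S)v(T)\le|S|\sum_{l\in S}v(S-l)\,v(T+l), \tag{4}
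$$
$$
v(S)v(T+x)\le2|S|\sum_{l\in S}v(S-l+x)\,v(T+l). \tag{5}
$$

*Proof.* Let $h_l=\operatorname{dist}(l,\operatorname{aff}(S-l))$ and $d_l=\operatorname{dist}(l,\operatorname{aff}T)$. By counting dimensions, there is a unit vector $u$ parallel to $\operatorname{aff}S$ and orthogonal to $\operatorname{aff}T$. Write $u=\sum_{l\in S}u_l\,l$ with $\sum_lu_l=0$. Its component orthogonal to $\operatorname{aff}(S-l)$ has length $|u_l|h_l\le1$. Taking its component orthogonal to $\operatorname{aff}T$, we obtain
$$
1\le\sum_l|u_l|d_l\le\sum_ld_l/h_l. \tag{6}
$$
The Cauchy–Schwarz inequality and Eq. (2) now give Eq. (4).

Next, write $x=\sum_lc_l\,l+r$, where $\sum_lc_l=1$ and $r$ is orthogonal to $\operatorname{aff}S$. Then, $v(S-l+x)/v(S)=c_l^2+|r|^2/h_l^2$. By Eq. (6),
$$
\operatorname{dist}(x,\operatorname{aff}T)\le\sum_l|c_l|d_l+|r|\le\sum_l\left(|c_l|+|r|/h_l\right)d_l .
$$
Squaring and applying the Cauchy–Schwarz inequality gives Eq. (5). ∎

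**Lemma 4.7.** $\mathcal E_n(L)\le(k+2)(3k+4)\,G_1\,\mathcal E_n^*$.

*Proof.* For $y\in V_n\setminus L$, apply Eq. (4) with $S=L+y$ and sum over all $(k+1)$-element sets $T\subseteq V_n$. Because $\sum_Tv(T+l)\le w_lZ_n^+$, we obtain
$$
v(L+y)Z_n\le(k+2)Z_n^+\Big[w_yv(L)+\sum_{l\in L}w_lv(L-l+y)\Big].
$$
Summed over $y$, the bracket is at most $[2k+3+(k+1)G_1]v(L)$. The claim follows from $\mathcal E_n(L)\le\sum_yv(L+y)/v(L)$ and Lemma 4.1. ∎

In the next two lemmas, primes indicate quantities after the step in question. All primed quantities are evaluated at time $n+1$. We set $\kappa=2(k+1)^2$.

**Lemma 4.8.** *The arrival of $x$ followed by step 1 of Algorithm 2 yields $G_j'\le(\kappa+1)G_j$ for every $j$.*

*Proof.* For $A\subseteq L$, let $X(A)=Z_{n+1}(A+x)$, so that $Z_{n+1}(A)=Z_n(A)+X(A)$. Take a nonempty $I\subseteq L$. We sum Eq. (5) with $S=L$ over the $k$-element sets $T$ with $L\setminus I\subseteq T\subseteq V_n$. The terms with $l\notin I$ vanish, and $v(L-l+x)\le\Gamma v(L)/w_l$. Therefore,
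$$
\frac{w(I)X(L\setminus I)}{v(L)}\le2(k+1)\Gamma\sum_{l\in I}f(I-l)\le\kappa\Gamma G_{|I|-1}. \tag{7}
$$

Let $I'\subseteq L'$ with $1\le|I'|\le j$. Recall that the weights do not increase. If $\Gamma\le1$, then $L'=L$, and Eq. (7) gives $f'(I')\le f(I')+\kappa G_j$.

If $\Gamma>1$, then $L'=L-i+x$ for some $i$, and $v(L')=\Gamma v(L)/w_i$. There are two cases. If $x\notin I'$, set $I=I'+i$. Then, $L'\setminus I'=(L\setminus I)+x$, and
$$
f'(I')\le\frac{w(I)X(L\setminus I)}{\Gamma v(L)}\le\kappa G_j .
$$
If $x\in I'$, set $I=I'-x+i$. Then, $L'\setminus I'=L\setminus I$. Using $w_x'\le1$, we obtain
$$
f'(I')\le\frac{w(I)\left[Z_n(L\setminus I)+X(L\setminus I)\right]}{\Gamma v(L)}\le(1+\kappa)G_j .\qquad∎
$$

**Lemma 4.9.** *Step 2 of Algorithm 2 yields $G_j'\le(2k+3)\,G_{j+1}^{\,j/(j+1)}$ for every $j\ge1$.*

*Proof.* Write $Z$ for $Z_{n+1}$. For $l\in I$, Lemma 4.3(a) with $A=L-l$, $A'=L\setminus I$, and $y=l$ gives $f(I)\le f(I-l)f(\{l\})$. Hence,
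$$
G_{j+1}\le G_1^{\,j+1}. \tag{8}
$$
If $G_1=1$, then step 2 does nothing and every $G_j$ equals $1$.

Otherwise, $f(\{i\})=G_1$ and $L'=L-i+y$. We have $\sum_{y'}v(L-i+y')=Z(L-i)$, and the weights sum to at most $2k+3$. The choice of $y$ therefore ensures that
$$
\frac{v(L')}{w_y}\ge\frac{Z(L-i)}{2k+3}=\frac{G_1v(L)}{(2k+3)w_i}. \tag{9}
$$

Let $I'\subseteq L'$ with $|I'|\le j$, and set $I=I'-y+i$. If $y\in I'$, then $L'\setminus I'=L\setminus I$. If $y\notin I'$, then $L'\setminus I'=(L\setminus I)+y$, and Lemma 4.3(a) gives $Z(L'\setminus I')\le w_yZ(L\setminus I)$. In both cases,
$$
w(I')Z(L'\setminus I')\le\frac{w_y}{w_i}\,w(I)Z(L\setminus I).
$$
By Eq. (9), $f'(I')\le(2k+3)G_{j+1}/G_1$. Equation (8) completes the proof. ∎

**Theorem 4.10.** *Let $K=(2k+3)[2(k+1)^2+1]$ and $H=\sum_{i=1}^{k+1}1/i$. For every data sequence and every $n$, Algorithm 2 satisfies*
$$
\mathcal E_n(L_n)\le K^{2+H}\,\mathcal E_n^* .
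$$

*Proof.* For $1\le j\le k+2$, let $\beta_j=1+\sum_{i=j}^{k+1}1/i$. We claim that $G_j\le K^{j\beta_j}$ at all times. At time $k+1$, every $G_j$ equals $1$. Suppose that the claim holds at time $n$. For $j\le k+1$, Lemmas 4.8 and 4.9 bound $G_j$ at time $n+1$ by
$$
K\left(K^{(j+1)\beta_{j+1}}\right)^{j/(j+1)}=K^{j\beta_j}.
$$
The case $j=k+2$ follows because $G_{k+2}=G_{k+1}$ and $(k+2)\beta_{k+2}=(k+1)\beta_{k+1}$.

In particular, $G_1\le K^{1+H}$. We conclude using Lemma 4.7 and $(k+2)(3k+4)\le K$. ∎

The harmonic sum arises here in the same way as in Wilkinson's bound for Gaussian elimination with complete pivoting [16].

### 4.3 One deterministic replacement

**Theorem 4.11.** *For every data sequence and every $n$, Algorithm 3 satisfies*
$$
\mathcal E_n(L_n)\le36B^{2k+4}\,n\,\mathcal E_n^* .
$$

*Proof.* In every update up to time $n$, we have $|\sum_j\alpha_jy_j|^2\le\mathcal E_n^*$. To see this, project the $k+2$ points $y_j$ onto an optimal affine subspace for $V_n$. The projections have an affine dependence $\alpha'$ with $|\alpha'|=1$, and the Cauchy–Schwarz inequality gives $|\sum_j\alpha_j'y_j|^2\le\mathcal E_n^*$.

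Fix $x_r\in V_n$. We maintain a representation $x_r=\sum_jz_jy_j+\xi$ with $\sum_jz_j=1$, starting from the trivial one when $x_r$ first appears in the list. Initially, $\xi=0$ and $\Phi\equiv\sum_j|z_j|/(4B)^j\le1$. Each later point enters the list with coefficient zero.

When $y_i$ is dropped, we replace $z$ by $z-(z_i/\alpha_i)\alpha$ and add $(z_i/\alpha_i)\sum_j\alpha_jy_j$ to $\xi$. Let $\zeta=|z_i|/B^i$. By the choice of $i$, each $z_j$ changes by at most $\zeta B^j$. Since $|\alpha|=1$, it follows that $|z_i/\alpha_i|\le2B^{k+1}\zeta$.

The points with index $j<i$ move to index $j+1$, and those with index $j>i$ keep their index. Therefore, $\Phi$ decreases by at least
$$
\zeta\Big(4^{-i}-\sum_{j>i}4^{-j}-\frac1B\sum_{j<i}4^{-j-1}\Big)\ge\frac{4^{-i}\zeta}{3}\ge\frac{\zeta}{3B}.
$$
The values of $\zeta$ over all updates thus sum to at most $3B$. Hence,
$$
\operatorname{dist}(x_r,\operatorname{aff}L_n)\le|\xi|\le6B^{k+2}\sqrt{\mathcal E_n^*}.
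$$
Squaring and summing over $r$ proves the theorem. ∎

To sum up, randomization and a second replacement each give a factor independent of $n$, whereas our bound for one deterministic replacement is linear in $n$.

## 5 Loss of accuracy under one deterministic replacement

In this section, we show that nearly linear growth is unavoidable. The construction feeds in very distant points, so that the rule must spend every replacement on the newest point. In each round, two earlier distant points jointly carry a small piece of information about the data. Keeping both lets the next point ruin the embedding. If the rule drops one, we choose the next point so that the dropped point is the informative one.

**Lemma 5.1.** *Let $V_n\subset\mathbb R^{k+1}$ be nonempty, let $\Omega\subseteq\mathbb R^{k+1}$ be a nonempty open set, and let $C>0$. There is $u\in\Omega$ such that, for all sufficiently large $M$, the choice $x_{n+1}=Mu$ yields $\mathcal E_{n+1}(L)>C\mathcal E_{n+1}^*$ for every $L\subseteq V_n$.*

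*Proof.* Choose $u$ outside the finitely many proper subspaces $U_L$ with $L\subseteq V_n$. Then, $\mathcal E_{n+1}(L)\ge\frac12\operatorname{dist}^2(Mu-x_1,U_L)$, which diverges as $M\to\infty$. A subspace containing $u$ shows that $\mathcal E_{n+1}^*\le\sum_{r\le n}|x_r|^2$ for every $M$. ∎

**Theorem 5.2.** *Let $k\ge3$, $m\ge k+1$, and $C\ge1$ be integers, and let $\ell=2\lceil\log_2C\rceil+6$. For every deterministic rule with $m$ landmarks and one replacement, there is a sequence in $\mathbb R^{k+1}$ of length*
$$
n\le n_C\equiv3200\,C(m+\ell)+k-1
$$
*such that $\mathcal E_n(L_n)>C\,\mathcal E_n^*$.*

*Proof.* Suppose that $\mathcal E_n(L_n)\le C\mathcal E_n^*$ for every sequence of length $n\le n_C$.

*Parameters.* Let $e_1,\ldots,e_{k+1}$ be the standard basis, and let $N=1600C\ell$. Define $s_i>0$ by $s_i^2=4m\left[1+1/(1600C)\right]^{i-1}$. Then, $s_i\ge4$ and
$$
3200Cm+\frac12\sum_{j<i}s_j^2=800Cs_i^2. \tag{10}
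$$
We have $n_C\le3200Cm\ell$ and $2^\ell-1\ge64C^2-1>4C\ell$. Therefore,
$$
\sum_{j=1}^Ns_j^2\ge6400Cm(2^\ell-1)>8Cn_C. \tag{11}
$$

Fix distinct numbers $\theta_1,\ldots,\theta_N,\theta_1',\ldots,\theta_{1600Cm}'$ in $[1,2]$. Let $\eta>0$ be small, and set
$$
\delta=\eta^2,\qquad p_i=-\theta_ie_1,\qquad q_i=s_i(e_1+\eta e_2).
$$
The $O(\cdot)$ notation refers to $\eta\to0$. Its constants depend only on $C$, $m$, $k$, and the numbers just fixed.

*Initial points.* The sequence starts with the $3200Cm$ points $\pm\theta_r'e_1$, which we call *light*. Each light point $x$ has a *nominal position* $\bar x\in\operatorname{span}(e_1,e_2)$, and $\bar x=x$ for these initial points. Next come the $k-1$ points $e_3/\delta,\ldots,e_{k+1}/\delta$, which we call *heavy*.

From then on, there are always $k-1\ge2$ heavy points, which together with $e_1$ and $e_2$ form a basis. Let $\|\cdot\|$ denote the $\ell^1$-norm of the coordinates in the current basis.

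*Retiring a heavy point.* Let $a$ be heavy. Let $y$ be a linear combination of the other basis vectors with $\|y\|=O(1)$. To *retire $a$ with target $y$*, we present the point
$$
h=M(a-y+\xi),\qquad\|\xi\|<\delta,\quad M\ge1/\delta,
$$
with $\xi$ and $M$ chosen by Lemma 5.1. The rule must make $h$ a landmark. Consequently, no other point can become a landmark in this step.

We declare $h$ heavy in place of $a$. This gives a basis because the $a$-coordinate of $h$ is nonzero. Let $\|\cdot\|'$ be the new norm. We have $\|\cdot\|'\le\max(1,\|a\|')\,\|\cdot\|$, and $a-y=h/M-\xi$ implies that
$$
\|a-y\|'\le\delta+\delta\max(1,\|a\|').
$$
Since $\|y\|'=\|y\|=O(1)$, we obtain $\|a\|'=O(1)$. Hence,
$$
\|a-y\|'=O(\delta),\qquad\|\cdot\|'\le O(1)\,\|\cdot\|. \tag{12}
$$

*Rounds.* In round $i\in\{1,\ldots,N\}$, we take two heavy points $a$ and $b$. First, we retire $a$ with target $p_i+q_i-b$ and observe the resulting landmark set $L$. Second, we retire $b$ with target
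$$
y=\begin{cases}q_i&\text{if }b\notin L,\\ p_i&\text{if }b\in L\text{ and }a\notin L,\\ 2s_i(e_1+e_2)&\text{if }a,b\in L.\end{cases}
$$
Both points now become light, with $\bar b=y$ and $\bar a=p_i+q_i-y$. In the third case, we end the sequence. In the first two cases, the two nominal positions are $p_i$ and $q_i$. The point with nominal position $q_i$ is then not a landmark, and it never becomes one.

*Estimates at the end of the sequence.* Let $n\le n_C$ be the final time, and write $L=L_n$. There have been at most $2N$ retirements. Therefore, Eq. (12) implies that
$$
\|x-\bar x\|=O(\delta)\ \text{ for every light }x,\qquad\|e_j\|=O(\delta)\ \text{ for }j\ge3. \tag{13}
$$

For $A\subseteq V_n$, let $Q_A(\nu)=\min_c\sum_{x\in A}(\langle\nu,x\rangle-c)^2$, which is the quadratic form of the scatter matrix of $A$. It is at least the sum of $\frac12\langle\nu,x-x'\rangle^2$ over any disjoint pairs $\{x,x'\}\subseteq A$. Let $Q_A^*$ be its minimum over unit vectors, so that $Q_{V_n}^*=\mathcal E_n^*$.

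Given $g\in\operatorname{span}(e_1,e_2)$ with $1\le|g|\le2$, consider the vector that has the same first two coordinates as $g$ and is orthogonal to all the heavy points. Its length is at least $1$, so Eq. (13) gives
$$
Q_A^*\le\sum_{x\in A,\ x\text{ light}}\left(|\langle g,\bar x\rangle|+O(\delta)\right)^2. \tag{14}
$$
In particular, $\mathcal E_n^*=O(1)$.

Let $\nu$ be any unit vector orthogonal to $U_L$. Because the ambient dimension is $k+1$, we have
$$
Q_L(\nu)=Q_L^*,\qquad Q_{V_n}(\nu)\le\mathcal E_n(L)\le C\mathcal E_n^*. \tag{15}
$$
Pairing a heavy point $h$ with $x_1$ shows that $\langle\nu,h\rangle=O(1)$. Thus, $|\langle\nu,\cdot\rangle|\le O(1)\|\cdot\|$, and Eq. (13) gives
$$
\langle\nu,x\rangle=\langle\nu,\bar x\rangle+O(\delta)\ \text{ for light }x,\qquad\nu_1^2+\nu_2^2=1-O(\delta). \tag{16}
$$

We will use the following consequence.

(∗) If $|\nu_1|\le1/2$ for every such $\nu$, then $L$ contains at least two light points.

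Indeed, Eq. (16) then excludes $\nu_2=0$, so $U_L^\perp$ is one-dimensional. Hence, $|L|\ge k+1$, while only $k-1$ points are heavy.

*Case 1: the third case occurs in round $i$.* Write $s=s_i$. Equation (14) with $g=e_2$ gives $\mathcal E_n^*\le8s^2+O(\eta)$. Using the pairs $\pm\theta_r'e_1$, the pairs from the earlier rounds, and Eqs. (10) and (16), we obtain
$$
Q_{V_n}(\nu)\ge800Cs^2\nu_1^2-O(\eta).
$$
For small $\eta$, Eqs. (15) and (16) therefore give $|\nu_1|\le0.11$ and $|\nu_2|\ge0.99$.

At most one landmark was dropped in the last step, so $L$ contains some $x\in\{a,b\}$. By (∗), it contains another light point $x'$. We have
$$
\bar b=2s(e_1+e_2),\qquad\bar a=(s-\theta_i)e_1-2s(e_1+e_2),
$$
and every other light landmark has nominal position $\theta e_1$ with $|\theta|\le2$. Thus, $\bar x-\bar x'=\gamma(e_1+e_2)+\gamma'e_1$ with $|\gamma|\ge2s$ and $|\gamma'|\le2s$. It follows that
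$$
|\langle\nu,x-x'\rangle|\ge1.76s-0.22s-O(\delta)\ge1.5s,
$$
so $Q_L^*=Q_L(\nu)\ge9s^2/8$. However, Eq. (14) with $g=(e_1-e_2)/\sqrt2$ gives
$$
Q_L^*\le s^2/2+2m+O(\delta)\le s^2+O(\delta).
$$
This is a contradiction for small $\eta$.

*Case 2: the third case never occurs.* Then, $n=n_C$. The vector $g=e_2-\eta e_1$ is orthogonal to every $q_j$, so Eq. (14) gives
$$
\mathcal E_n^*\le4n_C\eta^2+O(\eta^3). \tag{17}
$$
Equation (15) and the pair $\pm\theta_1'e_1$ show that $\nu_1=O(\eta)$. By (∗), $L$ contains two light points.

No landmark has a nominal position $q_j$. Therefore, the nominal positions of the light landmarks are distinct multiples of $e_1$, taken from a finite set that does not depend on $\eta$. Equation (14) with $g=e_2$ gives $Q_L(\nu)=O(\delta^2)$. Applying Eq. (16) to two light landmarks, we obtain $\nu_1=O(\delta)$.

The two points retired in round $j$ thus differ by $\pm s_j\eta+O(\eta^2)$ in the direction $\nu$. Hence,
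$$
Q_{V_n}(\nu)\ge\frac{\eta^2}2\sum_{j=1}^Ns_j^2-O(\eta^3).
$$
For small $\eta$, this contradicts Eqs. (11), (15), and (17). ∎

**Corollary 5.3.** *Fix $k\ge3$ and $m\ge k+1$. The smallest factor relative to classical MDS that a deterministic rule with $m$ landmarks and one replacement can guarantee on all sequences of length at most $n$ is $\Omega(n/\log n)$ and $O(n)$.*

*Proof.* There is an absolute constant $c>0$ such that $n_C\le n$ whenever $1\le C\le cn/(m+\log n)$. Theorem 5.2 gives the lower bound, and Theorem 4.11 gives the upper bound. ∎

## 6 Discussion

We examined whether slow landmark replacement is compatible with an accurate embedding. For $k\ge3$, a fixed number of landmarks and one deterministic replacement per arrival cannot guarantee a bounded loss relative to classical MDS. This contrasts with the covering objective that motivates the method of [8], for which one deterministic replacement is enough [9]. For $k\ge3$, the smallest number of replacements per arrival that permits a bounded loss is exactly two for deterministic rules and one for randomized rules.

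Our results have several limitations. The lower bound does not cover $k\le2$. Its sequence contains points of vastly different magnitudes, so it does not conflict with the good empirical performance reported in [8]. The guarantee for Algorithm 1 holds in expectation at each time, for data that do not depend on its random choices. All the results assume Euclidean distances.

Two further questions remain open. Algorithm 1 takes $n^{O(k)}$ time whenever it replaces a landmark, and an implementation polynomial in $k$ would be useful. We also do not know whether a deterministic rule with two replacements can attain a factor polynomial in $k$.

## 7 Supplementary material

### 7.1 Affinely dependent data and computation time

For arbitrary data, replace $x_r$ by $(x_r,\varepsilon b_r)$, where $b_1,b_2,\ldots$ are orthonormal vectors in an auxiliary space. The new points are affinely independent. Each $v(A)$ becomes a polynomial in $\varepsilon^2$ of degree at most $|A|-1$.

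Every comparison in Algorithm 2 is then between rational functions of $\varepsilon$, so its outcome is constant for small $\varepsilon>0$. We use that outcome and break ties by index.

In Algorithm 1, the distribution of $L_n$ and the replacement probability are bounded rational functions of $\varepsilon$, so they converge as $\varepsilon\to0$. The joint distribution of $(L_n,L_{n+1})$ converges along a subsequence. We use the conditional distribution of such a limit as the transition rule.

Deleting the auxiliary coordinates does not increase distances. By Eq. (1), the original error of any set of at most $k+1$ landmarks is therefore at most its perturbed error. The perturbed $\mathcal E_n^*$ and $Z_n$ converge to their original values. Hence, Theorems 4.4 and 4.10 hold for all data.

For nonempty $A$, form the Gram matrix of the residuals of the data points from $\operatorname{aff}A$. The ratio $Z_n(A)/v(A)$ is the sum of its principal minors of size $k+1-|A|$, which is a coefficient of its characteristic polynomial up to sign. The weights are computed in the same way, and the dependence on $\varepsilon$ is recovered by interpolation. Thus, each update of Algorithm 2 takes a number of arithmetic operations polynomial in $n$ and $k$, given the squared distances. The joint distribution in Algorithm 1 solves a transportation problem with $(k+1)\binom n{k+1}$ variables and is needed only when a replacement occurs.

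### 7.2 Optimality of the factor $k+1$

We adapt the lower bound of [3] to LMDS. In $\mathbb R^{k+1}$, take $e_1,\ldots,e_{k+1}$ and $N$ copies of the origin. The quadratic form $Q$ of their scatter matrix tends to $|\cdot|^2$ as $N\to\infty$. Let $u$ be the unit vector with entries $(-1)^j/\sqrt{k+1}$. The data are the images of these points under $F=I-(1-\varepsilon)uu^\top$, where $0<\varepsilon<1$. Then, $\mathcal E_n^*\le\varepsilon^2Q(u)$.

Any $k+1$ landmarks lie in the image of a facet of the simplex with vertices $0,e_1,\ldots,e_{k+1}$. The unit normal $\nu$ of every facet satisfies $\langle\nu,u\rangle^2\le1/(k+1)$. Therefore,
$$
\mathcal E_n(L)\ge\frac{Q(\nu)}{|F^{-1}\nu|^2}\ge\frac{\varepsilon^2Q(\nu)}{\varepsilon^2+1/(k+1)} .
$$
The resulting lower bound on $\mathcal E_n(L)/\mathcal E_n^*$ tends to $k+1$ as $N\to\infty$ and $\varepsilon\to0$.
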